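# The Exact Price of Propagating Quantiles: A Minimax Bound for All Tame Sketches in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) argue that no finite collection of additional statistics makes a quantile Bellman closed. We determine exactly how well quantiles can be propagated approximately. Let every state store $N$ real numbers, computed deterministically from its reward and the numbers stored at its successors. The updates may be any *tame* maps, a class that includes moment recursions, categorical and quantile projections, and standard neural networks. After $H$ transitions, the minimax uniform error for the distribution function of the return is exactly
$$\frac12\Big(1-\Big(\frac{N}{N+1}\Big)^{H}\Big).$$
The minimax rank error of the median is the same expression with $H-1$ in place of $H$. Quantile dynamic programming at the levels $i/(N+1)$ attains both values, so no other choice of statistics improves the worst case at all. We also show that error $\epsilon$ requires $N=\Omega(H/\epsilon)$ even when transitions are fair coin flips, once $H\gtrsim\log(1/\epsilon)$. Finally, a single $\alpha$-quantile with rank error $\epsilon\alpha$ requires $N=\Theta(H\epsilon^{-1}\log(1/\alpha))$.

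---

Distributional reinforcement learning (DistRL) propagates the law of the return through the Bellman equation (Bellemare et al., 2023). An implementation keeps a finite vector at each state, called a *sketch*. Moments can be updated without loss, a property known as *Bellman closedness* (Rowland et al., 2019), and Cho et al. (2025) build an online algorithm on them. Many uses of DistRL, however, ask for a median or a value-at-risk. Cho et al. give a negative result for these: quantiles are not Bellman closed, whatever finite sketch accompanies them. This leaves two issues open.

**The choice of statistics.** Ruling out exact recovery does not rule out accurate recovery. A sketch could combine quantiles with moments, extreme values or learned features, and use each to correct the others.

**Accumulation over the horizon.** Compressing one distribution to $N$ quantiles costs about $1/(2N)$ in rank, and compressing at every step costs at most $H/(2N)$. The factor $H$ could be a defect of that algorithm. In Wasserstein distance it is one, since moments avoid it (Bringas Miranda et al., 2026).

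We therefore ask:

*How accurately can the best $N$-dimensional sketch carry quantiles through $H$ Bellman updates?*

Our contributions are the following.

- We compute the minimax error exactly, for every $N$ and $H$, both for the distribution function and for the median (Theorem 5.6). The lower bound allows updates that depend on the state and on the whole transition kernel, and it allows any decoder.
- We show that the linear dependence on $H$ persists with two equally likely successors per state (Theorem 5.7). As a consequence, every tame Bellman closed sketch takes the same value on two almost completely separated distributions (Corollary 5.8).
- We determine the sketch size needed for one tail quantile, up to an absolute constant (Theorem 5.9).

## 1. Related Work

**Table 1.** Lower bounds for propagating return distributions with $N$ numbers per state.

| Work | Methods covered | Criterion | Result |
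|---|---|---|---|
| Cho et al. (2025) | quantiles with any added sketch | exactness | not Bellman closed |
| Bringas Miranda et al. (2026) | midpoint quantile projection | Wasserstein | an effective-horizon factor occurs |
| Cormode and Veselý (2020), with a stream read as a chain | comparison-based | rank error $\epsilon$ | $N=\Omega(\epsilon^{-1}\log(\epsilon H))$ |
| **This paper** | all tame sketches | rank error $\epsilon$ | exact error; $N=\Theta(H/\epsilon)$ |

**Distributional RL.** Quantile projections were introduced by Dabney et al. (2018). Rowland et al. (2019) showed that, with discounting, moments are the only Bellman closed linear functionals. They also bounded the errors of the categorical and quantile algorithms. Cho et al. (2025) considered nonlinear functionals and observed that the maximum and minimum are closed. They traced the failure of quantiles to the mixing of successor distributions, and our hard instances use only this operation. Bringas Miranda et al. (2026) proved a matching lower bound on the Wasserstein error of midpoint quantile dynamic programming. That bound concerns one algorithm.

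**Quantile Summaries.** Merging and pruning sorted samples goes back to Munro and Paterson (1980). On a tree of height $H$, this gives rank error $\epsilon$ with $O(H/\epsilon)$ items per node (Greenwald and Khanna, 2004). The case $N=1$ is the remedian of Rousseeuw and Bassett (1990), and geometrically spaced ranks are standard for relative error (Zhang and Wang, 2007). Our algorithm is a tuning of these ideas. The main contribution is the lower bound.

The closest lower bound we know is that of Cormode and Veselý (2020): a deterministic comparison-based summary of a stream of length $n$ stores $\Omega(\epsilon^{-1}\log(\epsilon n))$ items. Like them, we track uncertainty in rank among indistinguishable inputs. Their theorem does not give a bound linear in $H$, because simulating a binary tree in a stream holds up to $H$ sketches at once. The restriction to comparisons also matters, since their bound can be beaten on finite universes (Gupta et al., 2024).

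**Order Invariance and Tame Geometry.** Using Ramsey's theorem to make an algorithm order-invariant is a classical device (Yao, 1981; Moran et al., 1985). We combine it with the sharp bound on VC density in o-minimal structures. That bound is due to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski, and we use the form in Aschenbrenner et al. (2016).

## 2. Preliminaries

**Episodic MDP.** We evaluate a fixed policy and omit actions. The states form disjoint finite layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, so an episode has $H$ transitions. The kernel $\mathbb P$ moves from each layer to the next. A *successor* of $s$ is a state $s'$ with $\mathbb P(s'|s)>0$. Rewards $r(s)\in[0,1]$ are deterministic.

**Return Distributions.** The law $\eta(s)$ of the return from $s$ is $\delta_{r(s)}$ in the last layer. Elsewhere,
$$\eta(s)=(\mathcal T\eta)(s):=(\mathcal B_{r(s)})_\#\sum_{s'}\mathbb P(s'|s)\,\eta(s'),\qquad \mathcal B_r(z)=r+z .$$
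We write $F_\mu(t)=\mu((-\infty,t])$ and $Z\sim\eta(s_0)$.

**Rank Error.** The error of an estimate $\hat F$ of the distribution function is $\sup_t|\hat F(t)-\Pr(Z\le t)|$. The error of an estimate $q$ of the $\alpha$-quantile is
$$\mathrm{err}_\alpha(q)=\max\{0,\ \alpha-\Pr(Z\le q),\ 1-\alpha-\Pr(Z\ge q)\}.$$
This vanishes exactly when $q$ is an $\alpha$-quantile. For the distribution function and for the median, error $1/2$ is achieved by a constant answer.

**Additional Notations.** Throughout, $N\ge1$ and $\rho=N/(N+1)$. Integrals without limits are over $[0,\infty)$. Inequalities between vectors are coordinatewise.

## 3. Sketch Schemes in Distributional RL

### 3.1 Sketch Schemes

We keep the form of a sketch Bellman operator and drop the requirement that it be exact.

**Definition 3.1 (Sketch scheme).** An *$N$-dimensional scheme* for a kernel $\mathbb P$ consists of update maps $U_s$ and a decoder. Given the rewards, it computes
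$$\theta(s)=U_s\big(r(s),\ (\theta(s'))_{s'\text{ successor of }s}\big)\in\mathbb R^N$$
backwards through the layers, and applies the decoder to $\theta(s_0)$.

The maps may depend on $\mathbb P$ in any way. The vector $\theta(s)$ need not be a function of $\eta(s)$.

### 3.2 Tameness

**Necessity of a regularity condition.** The set of probability measures on $\mathbb R$ injects into $\mathbb R$. Any such injection is a one-dimensional Bellman closed sketch that determines all quantiles. Every impossibility result for finite sketches, including that of Cho et al., must therefore exclude such encodings.

Recall that an expansion of the real field is *o-minimal* if every subset of $\mathbb R$ that is first-order definable in it is a finite union of points and intervals. Real parameters are allowed in definitions.

**Definition 3.2 (Tame scheme).** A scheme is *tame* if its update maps are definable in one o-minimal expansion of the real field. The decoder is unrestricted.

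Any map built from finitely many arithmetic operations, comparisons, exponentials, logarithms and analytic functions restricted to compact boxes qualifies (van den Dries and Miller, 1994). This covers:

- moments, exponential moments, Fourier features, maxima and minima;
- categorical and quantile projections;
- finite networks with ReLU, sigmoid or softmax units.

It also covers comparison-based summaries with $N$ items and unlimited counters. On a fixed tree the counters take finitely many values, and their index can be added to one bounded coordinate as a large offset.

Apart from closure under first-order definitions, we use one property of o-minimality.

**Fact 3.3 (Aschenbrenner et al., 2016, Theorem 1.1).** Let $E\subseteq\mathbb R^N\times\mathbb R^d$ be definable in an o-minimal expansion of the real field, and let $E_\theta=\{y:(\theta,y)\in E\}$. There is a constant $C$ such that, for every finite nonempty $B\subset\mathbb R^d$,
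$$\big|\{E_\theta\cap B:\theta\in\mathbb R^N\}\big|\le C|B|^N .$$

### 3.3 Minimax Rank Error

**Definition 3.4 (Minimax error).** Define
$$\mathcal E_{\rm cdf}(N,H)=\sup_{\mathbb P}\ \inf_{\text{scheme}}\ \sup_{r}\ \sup_t|\hat F(t)-\Pr(Z\le t)| ,$$
where $\mathbb P$ has horizon $H$ and the infimum is over tame $N$-dimensional schemes for $\mathbb P$. Define $\mathcal E_{\rm med}(N,H)$ in the same way with the loss $\mathrm{err}_{1/2}(q)$.

The scheme is chosen after the kernel, so these quantities measure compression alone, with no sampling error.

## 4. $\lambda$-QDP: Quantile Dynamic Programming with Geometric Levels

**Overview.** Fix $\lambda\ge1$. Put $m_0=0$ and $m_i=1+\lambda+\dots+\lambda^{i-1}$. Define the projection
$$\Pi_\lambda\mu=\sum_{i=1}^N\frac{\lambda^{i-1}}{m_N}\,\delta_{z_i},\qquad z_i=\min\Big\{z:F_\mu(z)\ge\frac{m_i}{m_{N+1}}\Big\}.$$
For $\lambda=1$ it places equal weights at the quantiles of levels $i/(N+1)$.

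The algorithm sets $\hat\eta(s)=\delta_{r(s)}$ in the last layer and $\hat\eta(s)=\Pi_\lambda(\mathcal T\hat\eta)(s)$ elsewhere, storing the $N$ atoms. When only one $\alpha$-quantile is wanted, the root instead stores the smallest $\alpha$-quantile $q$ of $(\mathcal T\hat\eta)(s_0)$. All updates are semialgebraic, hence tame.

**Lemma 4.1 (Two-sided domination).** Let $\kappa=m_N/m_{N+1}$. For all $t$,
$$\Pr(Z\le t)\ge\kappa^H F_{\hat\eta(s_0)}(t),\qquad \Pr(Z>t)\ge(\lambda\kappa)^H\big(1-F_{\hat\eta(s_0)}(t)\big).$$
In the single-quantile version,
$$\Pr(Z\le q)\ge\alpha\kappa^{H-1},\qquad \Pr(Z\ge q)\ge(1-\alpha)(\lambda\kappa)^{H-1}.$$

## 5. Theoretical Analysis

All proofs are in Appendix B. The hard kernels are trees with uniform transitions. Leaves have height $0$, and all nodes of a given positive height have the same number $M$ of children, which may depend on the height. Rewards vanish except at the leaves.

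Fix such a tree and a tame $N$-dimensional scheme. Let $L_s$ be the set of leaves below $s$. A reward vector $x\in[0,1]^{L_s}$ produces a sketch $\Theta_s(x)$ at $s$, and $\Theta_s$ is definable. The return from $s$ has distribution function
$$F_x(t)=|\{l\in L_s:x_l\le t\}|\,/\,|L_s|.$$

**Definition 5.1 (Certificate).** For $\theta$ in the image of $\Theta_s$ and $t\in\mathbb R$, let
$$C_s(\theta,t)=\Big(\min_{y:\,\Theta_s(y)=\theta}F_y(t),\ \ \min_{y:\,\Theta_s(y)=\theta}\big(1-F_y(t)\big)\Big).$$

The two coordinates are the masses that the sketch guarantees below and above $t$. The first lemma says that, on a suitable set of rewards, the certificate changes at no more than $N$ places, just as if the sketch stored $N$ items.

**Lemma 5.2 (At most $N$ changes).** There is a sequence $c_1<c_2<\cdots$ in $(0,1)$ with the following property. For each node $s$, with $n=|L_s|$, and each linear order of $L_s$, there are points $p_0,\dots,p_n\in[0,1]^2$ such that:

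1. If the coordinates of $x$ and the threshold $t$ are distinct members of the sequence, $x$ is increasing in the given order, and exactly $k$ coordinates lie below $t$, then $C_s(\Theta_s(x),t)=p_k$.
2. There are at most $N$ indices $k$ with $p_{k-1}\ne p_k$.

Write $p_k=(a_k,b_k)$ and call this sequence the *path* of the order. It can be read from a single sketch by giving the $k$-th leaf the reward $c_{2k}$ and using the thresholds $c_1,c_3,\dots,c_{2n+1}$. Hence $a_k$ is nondecreasing, $b_k$ is nonincreasing, and $a_0=b_n=0$.

For $u\ge0$ put
$$\sigma_s(u)=\min\{b_k:a_k\le u\},$$
and let $f_s$ be the function on $[0,\infty)$ whose epigraph is
$$K_s=\operatorname{conv}\{p_0,\dots,p_n\}+[0,\infty)^2 .$$
Then $\sigma_s$ is an *$N$-staircase*: a nonincreasing right-continuous function into $[0,1]$ that vanishes on $[1,\infty)$ and takes at most $N$ positive values. The function $f_s$ is convex and piecewise linear, with $0\le f_s\le\sigma_s$ and $f_s(u)\le(1-u)_+$.

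The adversary now chooses the orders, from the leaves upward.

**Lemma 5.3 (Interleaving).** Let $s$ have $M$ children $s'$ whose leaf sets are already ordered, and let $\bar f_s=\frac1M\sum_{s'}f_{s'}$. There is an order of $L_s$ for which
$$f_s\le\bar f_s,\qquad \sigma_s\le\bar f_s+\frac1M,\qquad \int\sigma_s\le\int\bar f_s+\frac1{M^2}\sum_{s'}\int(\sigma_{s'}-f_{s'}).$$

We fix these orders from now on. For large $M$, one Bellman step thus fits a staircase under a convex function and then a convex function under that staircase. Each operation loses a fixed fraction of the area.

**Lemma 5.4 (Area loss).** Let $\sigma$ be an $N$-staircase. Let $f\ge0$ be continuous, convex and piecewise linear on $[0,\infty)$, and zero on $[1,\infty)$.

1. If $\sigma\le f$, then $\int\sigma\le\rho\int f$.
2. If $f\le\sigma$, then $\int f\le\rho\int\sigma$.

An accurate decoder, on the other hand, needs large certificates at the root.

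**Lemma 5.5 (Decoding).** Let the root have $M$ children.

1. If the scheme always estimates the distribution function with error at most $\epsilon\le\frac12$, then $(1-2\epsilon)^2\le2\int f_{s_0}$.
2. If it always outputs $q$ with $\Pr(Z\le q)\ge u>0$ and $\Pr(Z\ge q)\ge v>0$, then $v\le\bar f_{s_0}(u)+1/M$.
3. If it always estimates the distribution function, or always estimates the median, with error at most $\epsilon<\frac12$, then $(1-2\epsilon)^2\le2\int\bar f_{s_0}+2/M$.

These lemmas give the main result.

**Theorem 5.6 (Exact minimax error).** For all $N,H\ge1$,
$$\mathcal E_{\rm cdf}(N,H)=\frac12\Big(1-\Big(\frac N{N+1}\Big)^{H}\Big),\qquad \mathcal E_{\rm med}(N,H)=\frac12\Big(1-\Big(\frac N{N+1}\Big)^{H-1}\Big).$$
Both values are attained by $\lambda$-QDP with $\lambda=1$.

When $H/N\to0$, the first expression is asymptotic to $H/(2N)$. The usual bound obtained by adding up projection errors is therefore optimal over all tame sketches, including its constant. When $H/N\to\infty$, every tame sketch becomes uninformative in the worst case. For example, with $N=200$ and $H=1000$, none can guarantee that even $0.35\%$ of the mass lies on each side of its reported median.

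The exact constant uses trees of large degree. The order of magnitude does not.

**Theorem 5.7 (Fair coin transitions).** Let $0<\epsilon\le1/16$ and $H\ge5\log_2(1/\epsilon)$. Consider the uniform binary tree of height $H$. If a tame $N$-dimensional scheme estimates the median, or the distribution function, with error at most $\epsilon$ for all rewards, then
$$N+1\ge\frac{H}{64\,\epsilon}.$$

A Bellman closed sketch determines the sketch of a mixture from those of its components (Cho et al., 2025, Appendix C). It can therefore be run on trees of every height, which gives a strong form of their quantile theorem.

**Corollary 5.8 (Closed sketches).** Let $\psi$ be an $\mathbb R^N$-valued sketch such that $\psi(\frac{\mu+\nu}2)$ is a function of $(\psi(\mu),\psi(\nu))$. Suppose the maps $x\mapsto\psi(\frac1n\sum_i\delta_{x_i})$ on $[0,1]^n$, $n\ge1$, are definable in one o-minimal expansion of the real field. Then for every $\delta>0$ there are finitely supported $\mu,\nu$ on $[0,1]$ and a threshold $t$ with
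$$\psi(\mu)=\psi(\nu),\qquad F_\mu(t)\le\delta,\qquad F_\nu(t)\ge1-\delta .$$

For a value-at-risk at level $\alpha$, the natural tolerance is proportional to $\alpha$. One might hope to spend the whole sketch near that level. This is impossible: each dyadic range of levels between $\alpha$ and $1/2$ adds to the cost.

**Theorem 5.9 (One tail quantile).** Let $H\ge2$, $0<\alpha\le1/2$ and $0<\epsilon\le1/16$, and put
$$D=\frac{H-1}{\epsilon}\ln\Big(1+\frac1\alpha\Big).$$
If every kernel of horizon $H$ admits a tame $N$-dimensional scheme with $\mathrm{err}_\alpha\le\epsilon\alpha$ for all rewards, then $N+1\ge D/128$. Conversely, if $N+1\ge3D$, then $\lambda$-QDP with $\lambda=1+\epsilon/(2(H-1))$ has this guarantee on every kernel.

Two features of the analysis make the exact formula possible.

1. Ramsey's theorem is applied to what a sketch certifies. We never simulate the updates by comparisons, so no factor is lost in $N$.
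2. The potential is the area under the convexified certificate. A scheme can keep its largest rank uncertainty unchanged for a step, but it cannot keep this area. Both inequalities of Lemma 5.4 are tight for equally spaced quantiles.

## 6. Conclusions

The failure of Bellman closedness for quantiles has an exact cost. Each update multiplies the mass that can be certified by $N/(N+1)$, and no tame choice of additional statistics does better. This contrasts with Wasserstein error, where moments avoid the accumulation.

The lower bounds concern deterministic updates that read only a state's reward and its successors' sketches. The hard instances have exponentially many states in $H$, and their rewards depend on the scheme and may need high precision. We do not know whether polynomially many states suffice, or whether continuity of the updates can replace tameness.

# Appendix

## A. Technical Remarks

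**Discounting.** A discount $\gamma\in(0,1)$ multiplies every return in our hard instances by $\gamma^H$, which does not change ranks. The proof of Lemma 4.1 is also unaffected. The theorems therefore hold unchanged for discounted returns over $H$ transitions.

**Determinism is needed.** Consider the usual Monte Carlo scheme. Each state stores $N$ particles, and its $i$-th particle is its reward plus the $i$-th particle of an independently sampled successor. The root particles are independent samples of $Z$. By Massart (1990), their empirical distribution function has error at most $\sqrt{\ln(2/\delta)/(2N)}$ with probability at least $1-\delta$, for every $H$. Randomized unbiased updates thus escape the lower bound. Exact deterministic updates do not, by Corollary 5.8.

## B. Proof

### Proof of Lemma 4.1

Suppose exactly $i$ of the atoms $z_1\le\dots\le z_N$ of $\Pi_\lambda\mu$ are at most $t$. Then
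$$F_{\Pi_\lambda\mu}(t)=\frac{m_i}{m_N},\qquad \frac{m_i}{m_{N+1}}\le F_\mu(t)\le\frac{m_{i+1}}{m_{N+1}}.$$
Since $m_{N+1}-m_{i+1}=\lambda(m_N-m_i)$, we obtain
$$F_\mu\ge\kappa F_{\Pi_\lambda\mu},\qquad 1-F_\mu\ge\lambda\kappa\,(1-F_{\Pi_\lambda\mu}).$$
Inequalities of this form are preserved by mixtures and translations, so the first claim follows by induction over the layers.

The same induction compares $\eta(s_0)$ with $(\mathcal T\hat\eta)(s_0)$, with exponent $H-1$. Taking $t=q$ in the first inequality and $t\uparrow q$ in the second proves the last claim. ∎

### Proof of Lemma 5.2

*Part 1.* Start with any infinite increasing sequence in $(0,1)$, and fix a node $s$ with $n$ leaves. Given an $(n+1)$-element subset of the sequence, an order of $L_s$ and an index $k\in\{0,\dots,n\}$, take the $(k+1)$-st smallest element as $t$. Assign the other elements increasingly to the leaves to get $x$.

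Colour the subset by the table of values $C_s(\Theta_s(x),t)$ over all orders and all $k$. Certificates lie in the finite set $Q=\{0,\frac1n,\dots,1\}^2$, so there are finitely many colours. The infinite Ramsey theorem gives an infinite subsequence on which the colour is constant. Repeat this for each of the finitely many nodes.

*Part 2.* For each $j$, the statement "some $y$ with $\Theta_s(y)=\theta$ has at most $j$ coordinates that are at most $t$" is first-order in $(\theta,t)$. So is its analogue for coordinates above $t$. Hence
$$E=\{(\theta,t,a,b):\theta\in\operatorname{im}\Theta_s,\ C_s(\theta,t)=(a,b)\}\subseteq\mathbb R^N\times\mathbb R^3$$
is definable.

Fix an order, let $J=\{k:p_{k-1}\ne p_k\}$, and let $m\ge1$. For each $k=1,\dots,n$ choose
$$i_k\in\{(k-1)m+1,\dots,km\},$$
and give the $k$-th leaf the reward $c_{2i_k}$. Let $\theta$ be the resulting sketch. By part 1,
$$C_s(\theta,c_{2i+1})=p_{|\{k:\,i_k\le i\}|}\qquad(0\le i\le nm).$$
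This sequence changes between $i-1$ and $i$ exactly when $i=i_k$ for some $k\in J$. It therefore determines $(i_k)_{k\in J}$.

Consequently the sets $E_\theta$ have at least $m^{|J|}$ distinct intersections with
$$B=\{c_1,c_3,\dots,c_{2nm+1}\}\times Q .$$
Fact 3.3 gives $m^{|J|}\le C\big((nm+1)(n+1)^2\big)^N$, with $C$ independent of $m$. Letting $m\to\infty$ shows that $|J|\le N$. ∎

### Proof of Lemma 5.3

*Step 1: a parent certifies no more than its children.* For every $x$ and $t$,
$$C_s(\Theta_s(x),t)\le\frac1M\sum_{s'}C_{s'}\big(\Theta_{s'}(x|_{L_{s'}}),t\big).\tag{1}$$
To see this for one coordinate, replace the rewards below each child by a minimizer in Definition 5.1. The children's sketches do not change, so the sketch at $s$ does not change. The mass on the relevant side of $t$ is now the average of the children's minima.

*Step 2: the order.* The vertices of $K_{s'}$ are points of the path of $s'$. From left to right their first coordinates strictly increase, so the path visits them in that order. The first vertex has $a=0$ and the last has $b=0$.

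For each vertex choose one index at which the path visits it. These indices cut the ordered set $L_{s'}$ into an initial block, one block for each bounded edge of $K_{s'}$, and a final block. The initial and final blocks may be empty, and there may be no bounded edges.

Order $L_s$ by listing:

1. the initial blocks of all children;
2. the edge blocks of all children, from the steepest edge to the flattest;
3. the final blocks of all children.

Keep the order within each block. The edges of one child become flatter from left to right, so this order extends the order of every child.

A prefix of $L_s$ of length $k$ induces a prefix of each $L_{s'}$. Let $\bar p_k$ be the average of the corresponding points of the children's paths. By (1) and Lemma 5.2, the path of $s$ satisfies $p_k\le\bar p_k$.

*Step 3: the geometry.* Let $\tilde f$ have as its epigraph the Minkowski average $\tilde K=\frac1M\sum_{s'}K_{s'}$. Averaging the points $(u,f_{s'}(u))$ shows that $\tilde f\le\bar f_s$.

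The bounded part of the boundary of $\tilde K$ starts at the average of the children's first vertices. It then follows all their bounded edges, scaled by $1/M$, from steepest to flattest. By construction, the points $\bar p_k$ at block boundaries include all vertices of $\tilde K$. Since $p_k\le\bar p_k$, we get $K_s\supseteq\tilde K$. Hence $f_s\le\tilde f\le\bar f_s$.

Now take an edge of $K_{s'}$ from $(a,b)$ to $(a',b')$. While its block is traversed, the other children contribute a constant vector $(\xi,\zeta)$ to $\bar p_k$. For $u\in[a,a')$, the minimum defining $\sigma_{s'}(u)$ is attained at the last index whose first coordinate is at most $u$. That index lies between the two chosen for the ends of the edge. Therefore
$$\sigma_s\Big(\xi+\frac uM\Big)\le\zeta+\frac{\sigma_{s'}(u)}M,\qquad \tilde f\Big(\xi+\frac uM\Big)=\zeta+\frac{f_{s'}(u)}M .\tag{2}$$

Let $(u^*,0)$ be the last vertex of $\tilde K$. Over all edges, the intervals $[\xi+a/M,\ \xi+a'/M)$ partition $[0,u^*)$. Both $\sigma_s$ and $\tilde f$ vanish on $[u^*,\infty)$.

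Since $0\le\sigma_{s'}-f_{s'}\le1$, (2) gives $\sigma_s\le\tilde f+1/M$. Integrating (2) and summing over the edges gives
$$\int(\sigma_s-\tilde f)\le\frac1{M^2}\sum_{s'}\int(\sigma_{s'}-f_{s'}).$$
The remaining claims follow from $\tilde f\le\bar f_s$. ∎

### Proof of Lemma 5.4

Both parts are trivial if $\sigma=0$. Otherwise choose $0=u_0<\dots<u_k$ with $k\le N$, such that $\sigma$ is constant on each $[u_{i-1},u_i)$ and vanishes from $u_k$ on. Put $d_i=u_i-u_{i-1}$.

*Part 1.* By continuity, $\sigma\le f(u_i)$ on $[u_{i-1},u_i)$. It suffices to prove
$$\sum_i d_if(u_i)\le\rho\int f .$$
This inequality is linear in $f$, and $f$ is a nonnegative combination of hinges $(w-u)_+$. For one hinge, the points $u_i<w$ cut $[0,w]$ into at most $N+1$ intervals, of lengths $\ell_j$. By Cauchy–Schwarz,
$$\sum_id_i(w-u_i)_+=\frac{w^2}2-\frac12\sum_j\ell_j^2\le\frac{w^2}2\Big(1-\frac1{N+1}\Big).$$

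*Part 2.* Here $f(u_k)=0$. Put $e_i=f(u_{i-1})-f(u_i)\ge0$, and let
$$T=\sum_id_i\,\frac{f(u_{i-1})+f(u_i)}2 .$$
Convexity gives $\int f\le T$. It also gives $e_j/d_j\le e_i/d_i$ for $i<j$, and hence $d_ie_j\le\sqrt{d_ie_id_je_j}$. Thus
$$2T=\sum_id_ie_i+2\sum_{i<j}d_ie_j\le\Big(\sum_i\sqrt{d_ie_i}\Big)^2\le N\sum_id_ie_i .$$
It follows that
$$\int\sigma\ge\sum_id_if(u_{i-1})=T+\frac12\sum_id_ie_i\ge\Big(1+\frac1N\Big)\int f.\qquad∎$$

### Proof of Lemma 5.5

Give the $k$-th of the $n$ leaves the reward $c_{2k}$, and let $\theta$ be the root sketch. Every reward vector with root sketch $\theta$ receives the same answer.

*Part 1.* For each $k$, two such vectors have distribution functions equal to $a_k$ and $1-b_k$ at $c_{2k+1}$. Both values are within $\epsilon$ of the same estimate, so $a_k+b_k\ge1-2\epsilon$. Hence $f_{s_0}(u)\ge(1-2\epsilon-u)_+$. Integrating proves the claim.

*Part 2.* Since $u,v>0$, the answer $q$ lies in $[c_2,c_{2n}]$. Choose $k\in\{1,\dots,n\}$ with $c_{2k-1}<q\le c_{2k+1}$. The guarantee holds for every reward vector with sketch $\theta$, so $a_k\ge u$ and $b_{k-1}\ge v$.

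For $0\le u'<u$, every index $j$ with $a_j\le u'$ satisfies $j\le k-1$. By Lemma 5.3,
$$v\le\sigma_{s_0}(u')\le\bar f_{s_0}(u')+\frac1M .$$
Let $u'\uparrow u$.

*Part 3.* For the distribution function, use part 1 and $f_{s_0}\le\bar f_{s_0}$. For the median, use part 2 with $u=v=\frac12-\epsilon$. The $1$-staircase $\bar f_{s_0}(u)\mathbf 1_{[0,u)}$ lies below $\bar f_{s_0}$, so Lemma 5.4 with $N=1$ gives $u\bar f_{s_0}(u)\le\frac12\int\bar f_{s_0}$. Therefore
$$u^2\le\frac12\int\bar f_{s_0}+\frac1{2M}.$$
Multiply by $4$. ∎

In the remaining proofs, $A_j$ and $S_j$ are the averages of $\int f_s$ and $\int\sigma_s$ over the nodes of height $j$. We always have
$$A_j\le\tfrac12,\qquad S_j\le1,\qquad A_j\le\rho S_j,\tag{3}$$
the last by Lemma 5.4(2).

### Proof of Theorem 5.6

*Upper bounds.* For $\lambda=1$ we have $\kappa=\rho$. By Lemma 4.1,
$$\rho^HF_{\hat\eta(s_0)}(t)\le\Pr(Z\le t)\le\rho^HF_{\hat\eta(s_0)}(t)+1-\rho^H .$$
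Reporting the midpoint of this interval gives error at most $(1-\rho^H)/2$. For the median, Lemma 4.1 places mass at least $\rho^{H-1}/2$ on each side of $q$.

*Lower bounds.* Take any tame scheme on the $M$-ary tree of height $H$. By Lemma 5.3, the $N$-staircase $(\sigma_s-1/M)_+$ lies below $\bar f_s$ at every internal node. Since $\sigma_s$ vanishes on $[1,\infty)$, Lemma 5.4(1) gives
$$S_j\le\rho A_{j-1}+\frac1M .$$
With (3), this yields $A_j\le\rho^2A_{j-1}+1/M$, and hence
$$2A_j\le\rho^{2j}+\frac{2j}M .$$

Let $\epsilon$ be the worst-case error of the scheme. We may assume $\epsilon<1/2$. For the distribution function, Lemma 5.5(1) gives
$$(1-2\epsilon)^2\le2A_H\le\rho^{2H}+\frac{2H}M .$$
For the median, Lemma 5.5(3) gives
$$(1-2\epsilon)^2\le2A_{H-1}+\frac2M\le\rho^{2(H-1)}+\frac{2H}M .$$
These bounds hold for every scheme on the given tree. Letting $M\to\infty$ completes the proof. ∎

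### Proof of Theorem 5.7

At binary levels, the last inequality of Lemma 5.3 reads
$$S_j\le\tfrac12(A_{j-1}+S_{j-1}).$$
Combining it with (3) in two ways gives
$$S_j\le\frac{1+2^{-j}}2,\qquad S_j\le\Big(1-\frac1{2(N+1)}\Big)S_{j-1}.$$
Let $\ell=\lceil\log_2N\rceil$. The first bound gives $2\rho S_\ell\le1$, provided the binary levels reach height $\ell$. The second then gives
$$2A_j\le\exp\Big(-\frac{j-\ell}{2(N+1)}\Big)\qquad(j\ge\ell).\tag{4}$$

If $\ell>H/2$, we are done. Indeed $2^{H/4}\ge H/4$ and $2^{H/4}\ge1/\epsilon$, so $N>2^{H/2-1}\ge H/(8\epsilon)$.

Assume $\ell\le H/2$, and let $d=\lceil\log_2(1/\epsilon)\rceil$. Then $d\le\frac54\log_2(1/\epsilon)\le H/4$. Compose the top $d$ levels of updates into a single update. This gives a tame scheme on a tree whose root has $2^d\ge1/\epsilon$ children, each the root of a binary tree of height $H-d$.

Since $H-d-\ell\ge H/4$, Lemma 5.5(3) and (4) give
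$$1-6\epsilon\le2A_{H-d}\le\exp\Big(-\frac H{8(N+1)}\Big).$$
For $\epsilon\le1/16$ we have $1-6\epsilon\ge e^{-8\epsilon}$. Hence $N+1\ge H/(64\epsilon)$. ∎

### Proof of Corollary 5.8

On the binary tree with leaf rewards, store $\psi(\eta(s))$ at each node. By hypothesis this is a function of the children's sketches. On reachable inputs, the graph of that function is the image of a cube under a definable map, so it is definable. Extending it by zero gives a tame scheme.

Let $w=\min_k(a_k+b_k)$ along the root's path. Then $f_{s_0}(u)\ge(w-u)_+$, so $w^2\le2A_H$. By (4), $w\le\delta$ for large $H$. At an index attaining $w$, the two minimizers in Definition 5.1 give $\mu$ and $\nu$. ∎

### Proof of Theorem 5.9

*Upper bound.* Let $n=H-1$. Since $\ln\lambda\ge\epsilon/(3n)$, the assumption $N+1\ge3D$ gives $\lambda^{N+1}\ge1+1/\alpha$. Hence
$$m_{N+1}=\frac{\lambda^{N+1}-1}{\lambda-1}\ge\frac{2n}{\epsilon\alpha}.$$
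Using $\lambda\kappa=1-1/m_{N+1}$ and $\lambda^{-n}\ge1-\epsilon/2$, we obtain
$$(\lambda\kappa)^n\ge1-\frac{\epsilon\alpha}2,\qquad \kappa^n\ge1-\epsilon .$$
Lemma 4.1 now gives $\mathrm{err}_\alpha(q)\le\epsilon\alpha$.

*Lower bound.* Take the $M$-ary tree with $M\ge1/(\epsilon\alpha)$ and a scheme with the stated guarantee. On $[0,1]$ define
$$g_s(u)=1-u-f_s(u),\qquad \bar g_s(u)=1-u-\bar f_s(u).$$
These functions are nonnegative and concave. Let $G_j$ be the average of $g_s$ over height $j$. Lemma 5.3 gives $g_s\ge\bar g_s$, so $G_j\ge G_{j-1}$. Put
$$\beta=(1-\epsilon)\alpha,\qquad \Lambda=\ln\Big(1+\frac1{2\beta}\Big),\qquad W(g)=\int_0^{1/2}\frac{g(u)}{(\beta+u)^2}\,du .$$

*Step 1: the final potential is small.* Apply Lemma 5.5(2) with $u=\beta$ and $v=1-\beta-2\epsilon\alpha$. This gives
$$G_{H-1}(\beta)\le2\epsilon\alpha+\frac1M\le4\epsilon\beta\le\frac\beta4 .\tag{5}$$
For a nonnegative concave $g$ on $[0,1]$, the ratio $g(u)/u$ is nonincreasing and $g(u)/(1-u)$ is nondecreasing. Therefore $G_{H-1}(u)\le4\epsilon u$ for $u\ge\beta$, and $G_{H-1}(u)\le8\epsilon\beta$ for $u\le\beta$. In both cases $G_{H-1}(u)\le8\epsilon(\beta+u)$, so
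$$W(G_{H-1})\le8\epsilon\Lambda.\tag{6}$$

*Step 2: every level increases the potential.* Fix $1\le j\le H-1$. The average of $\bar g_s(\beta)$ over height $j$ is $G_{j-1}(\beta)$, which is at most $\beta/4$ by (5). By Markov's inequality, at least half of these nodes satisfy $\bar g_s(\beta)\le\beta/2$.

For such a node, $\bar g_s(1/2)\le1/4$, and thus $\bar f_s(1/2)\ge1/4$. Since $\bar f_s$ is convex and vanishes at $1$, its slope on $[0,1/2]$ is at most $-1/2$.

Partition $[0,1/2)$ into at most $N+1$ intervals $[u_{i-1},u_i)$ on which $\sigma_s$ is constant. On the $i$-th interval, Lemma 5.3 and the continuity of $\bar f_s$ give
$$f_s(u)\le\sigma_s(u)\le\bar f_s(u_i)+\frac1M\le\bar f_s(u)-\frac{u_i-u}2+\frac1M .$$
Let $y_i=\ln\frac{\beta+u_i}{\beta+u_{i-1}}$, so that $\sum_iy_i=\Lambda$. Direct integration gives
$$\int_{u_{i-1}}^{u_i}\frac{u_i-u}{(\beta+u)^2}\,du=e^{y_i}-1-y_i\ge\frac{y_i^2}2 .$$
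By Cauchy–Schwarz and $W(1)\le1/\beta$,
$$W(g_s)-W(\bar g_s)\ge\frac{\Lambda^2}{4(N+1)}-\frac1{M\beta}.$$
At every other node the left side is nonnegative. Averaging over height $j$ gives
$$W(G_j)-W(G_{j-1})\ge\frac{\Lambda^2}{8(N+1)}-\frac1{M\beta}.$$

*Step 3: conclusion.* Sum over $j=1,\dots,H-1$, use $W(G_0)\ge0$ and (6), and let $M\to\infty$. This yields
$$N+1\ge\frac{(H-1)\Lambda}{64\,\epsilon}.$$
Finally, $\Lambda\ge\ln(1+\frac1{2\alpha})\ge\frac12\ln(1+\frac1\alpha)$, so $N+1\ge D/128$. ∎
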